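# A Lifted Barrier Newton-Type Algorithm for Semi-Infinite Programming and Its Iteration Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Newton-type method with a worst-case iteration bound for nonconvex semi-infinite programming (SIP) in $n$ variables over an index box. We assume locally Lipschitz second derivatives, a strictly feasible starting point with a compact level set, known bounds on the data, and exact integration over the box. The constraints are aggregated by integrals, every iterate is feasible, and each search direction is the solution of one linear system. If the constraint function is uniformly analytic in the index variable, the method finds an $\epsilon$-Fritz John point in $O(\sqrt n\,\epsilon^{-3/2})$ iterations, up to logarithmic factors. If it is $C^\infty$, the exponent is $3/2+o(1)$. Under the extended Mangasarian–Fromovitz condition the output is an $O(\epsilon)$-KKT point. No lower level concavity or nondegeneracy is required. An added local phase converges quadratically when a regular KKT pair is an accumulation point, without being given the number of attainers.

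**Key Words:** Semi-infinite programming, KKT system, aggregated constraint, barrier method, iteration complexity.

## 1 Introduction

The subject of this paper is the semi-infinite programming (SIP) problem

$$\min\{f(x):x\in X\},\qquad X=\{x\in R^n: g(x,v)\le0\ \ \forall v\in V\},\tag{1.1}$$

with $f:R^n\to R$, $g:R^n\times R^m\to R$ and a compact box $V$, which we take to be $[0,1]^m$. Our standing assumption is the following.

**(A)** The second derivatives of $f$ and $g$ are locally Lipschitz. A point $x^0$ and a number $\delta_0\in(0,1]$ are given such that $g(x^0,v)\le-\delta_0$ on $V$ and $X_0=\{x\in X:f(x)\le f(x^0)+\delta_0\}$ is compact.

A **KKT pair** consists of $x\in X$ and a finite measure $\lambda\ge0$, supported on $V(x)=\{v\in V:g(x,v)=0\}$, with $\nabla f(x)+\int_V\nabla_xg(x,v)\,d\lambda=0$. The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at $x$ if some $d$ satisfies $\nabla_xg(x,v)^Td<0$ on $V(x)$. A local minimizer satisfying EMFCQ has a multiplier with $p\le n$ atoms $v^i$, called **attainers**, and weights $u_i>0$ [5]. With $z=(x,u,v^1,\dots,v^p)$, these conditions become

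$$F_p(z)=0,\qquad u\ge0,\qquad G(x):=\int_V\max\{0,g(x,v)\}\,dv=0,\tag{1.2}$$

where

$$F_p(z)=\begin{pmatrix}\nabla f(x)+\sum_{i=1}^pu_i\nabla_xg(x,v^i)\\ \big(g(x,v^i)\big)_{i=1}^p\\ \big(v^i-\mathrm{proj}_V(v^i+\nabla_vg(x,v^i))\big)_{i=1}^p\end{pmatrix}.$$

Newton methods for such systems, with one linear system per iteration, were developed in [20, 9]. Qi, Ling, Tong and Zhou [18] included the aggregated constraint $G$ and applied a smoothing projected Newton-type algorithm; see also [10]. They proved that accumulation points are stationary for a least squares merit function, and that convergence is superlinear if one of them is a BD-regular solution. A stationary point of that merit function need not solve (1.2), and its feasibility is proved only under additional hypotheses. There is no bound on the number of iterations, and $p$ must be supplied. Quadratic local rates are known for related methods [9, 23, 21], but they say nothing about the work needed to get near a solution.

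Global rates for nonconvex SIP have been obtained by first-order methods. The bound is at best of order $\epsilon^{-3}$ in [12], where the lower level problem is strongly concave or satisfies a Polyak–Łojasiewicz condition. It is at best of order $\epsilon^{-4}$ in [13], where that problem is concave. Prox-linear methods for max-functions need $O(\epsilon^{-2})$ convex subproblems [4]. Better bounds on the number of *evaluations* are available if nonconvex subproblems are solved at no charge [2].

For finitely many nonconvex constraints, Hinder and Ye [6] reach an approximate Fritz John point, in a somewhat stricter sense than (1.3) below, with $O(\epsilon^{-7/4})$ trust-region subproblems. The preprint [11] transfers unconstrained rates to finitely many inequalities by factorizing the Jacobian of selected constraints. Such results do not directly give the same exponents for (1.1), since the size of a grid on $V$ of accuracy $\epsilon$ grows like a power of $1/\epsilon$.

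To state our results, add to $V$ an isolated point $*$ representing the objective, and put $\bar V=V\cup\{*\}$. An **$\epsilon$-Fritz John pair** consists of $x\in X$ and a probability measure $\mu$ on $\bar V$ such that

$$\Big\|\mu(*)\nabla f(x)+\int_V\nabla_xg(x,v)\,d\mu\Big\|\le\epsilon,\qquad\int_V|g(x,v)|\,d\mu\le\epsilon.\tag{1.3}$$

Under (A), with known bounds on the data and exact integrals, we prove the following.

1. A method with feasible iterates finds an $\epsilon$-Fritz John pair in a number of iterations polynomial in $1/\epsilon$ for fixed $m$. The number is $\epsilon^{-3/2-o(1)}$ if $g$ is $C^\infty$, and $O(\sqrt n\,\epsilon^{-3/2}\log^{O(m)}(1/\epsilon))$ if $g$ is uniformly analytic in $v$ (Theorem 4.1).
2. If EMFCQ holds on $X_0$, the output satisfies the KKT conditions to accuracy $O(\epsilon)$ (Proposition 4.2).
3. Under the same condition, an added local phase finds $p$ and converges quadratically whenever a regular KKT pair is an accumulation point (Theorem 4.2).

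The first statement is the main one. To our knowledge, it is the first bound with exponent below 2 for nonconvex SIP in which an iteration needs only integrals and linear algebra. The exponent $3/2$ is that of cubic regularization for unconstrained problems [14], where it is optimal among dimension-independent bounds [1]. The local phase follows the classical multi-phase scheme described in [5], and we claim no novelty for its rate.

Two constructions are needed. The first is an aggregated barrier whose Hessian controls the relative change of every constraint. It draws on integral barriers [16], Vaidya's volumetric barrier [24], the large exponents of Lee and Sidford [8], and polynomial approximation in $v$ as in Papp [15].

The second deals with curvature. A step of length $\sqrt\epsilon$ gains about $\epsilon^{3/2}$ in the objective, but its second-order term moves the constraints by about $\epsilon$. We store this term in a bounded matrix variable, so that the aggregated barrier does not see it. This is related to Shor's lifting of quadratic constraints [22]. The objective is handled by Huard's method of centers [7].

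Section 2 studies the aggregated barrier. Section 3 states the algorithm and counts its iterations. Section 4 proves the global and local results, and Section 5 discusses their limitations.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the maximum norm, and $\langle B,B'\rangle=\mathrm{tr}(B^TB')$.

## 2 Some Preliminaries

We first quote two known results. A locally Lipschitz map $F$ is BD-regular at $z^*$ if every matrix in its B-subdifferential $\partial_BF(z^*)$ is nonsingular. Under (A), $F_p$ is strongly semismooth, being a composition of piecewise affine maps and maps with locally Lipschitz derivatives.

**Lemma 2.1** [17, 19] *Let $F$ be strongly semismooth and BD-regular at a zero $z^*$. There is $L_*\ge1$ such that, for $z$ near $z^*$, every $B\in\partial_BF(z)$ is nonsingular and*
$$\|z-B^{-1}F(z)-z^*\|\le L_*\|z-z^*\|^2.$$

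**Lemma 2.2** [3] *For even $K\ge2$ there is a linear operator $\Pi_K$, of norm at most $3^m$, from $C(V)$ into the polynomials of degree at most $K$ in each variable, with the following properties.*

*(i) $\|\psi-\Pi_K\psi\|_\infty=O(K^{-k})$, uniformly for $\psi$ in a bounded subset of $C^k(V)$.*

*(ii) The error decreases geometrically in $K$, uniformly for functions that are holomorphic and uniformly bounded on a fixed complex neighborhood of $V$.*

One may take the tensor product of the de la Vallée Poussin means of the Chebyshev series. The estimates are the theorems of Jackson and Bernstein, applied one variable at a time.

We now define the aggregated barrier. Let $\omega$ be the probability measure on $\bar V$ that gives mass $1/2$ to $*$ and equals half of Lebesgue measure on $V$. Unmarked integrals are over $\bar V$ with respect to $\omega$.

For $K\ge1$, let $\mathcal P_K$ consist of the functions on $\bar V$ whose restriction to $V$ is a polynomial of degree at most $K$ in each variable. Its dimension is $N=(K+1)^m+1$. We identify it with $R^N$ through an $L^2(\omega)$-orthonormal basis. Expansion in Legendre polynomials and Markov's inequality give, for $w\in\mathcal P_K$ and $v,v'\in V$,

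$$\|w\|\le\|w\|_\infty\le2N\|w\|,\qquad|w(v)-w(v')|\le2mK^2\|w\|_\infty\|v-v'\|_\infty.\tag{2.1}$$

Fix $t\in(0,1]$. Let $q$ be the least integer with $4^q\ge16(128mK^2/t)^m$, and put

$$D=\dim\mathcal P_{qK}=(qK+1)^m+1,\qquad\Lambda=4q^2D.\tag{2.2}$$

Let $\phi:\bar V\to R^D$ list an orthonormal basis of $\mathcal P_{qK}$. For positive $s\in\mathcal P_K$ define

$$A(s)=\int(t/s)^{2q},\qquad\mathcal M(s)=\int(4/s)^{2q}\phi\phi^T,\qquad h(s)=tA(s)+\frac t\Lambda\log\det\mathcal M(s).$$

We also use

$$\chi=(4/s)^{2q}\phi^T\mathcal M(s)^{-1}\phi,\qquad\|w\|_s=\|w/s\|_\infty,\qquad\mathcal G=\{s\in\mathcal P_K:0<s\le4,\ A(s)\le8\}.$$

Note that $\int\chi=D$.

**Proposition 2.1** *Let $s\in\mathcal G$. Then*

*(i) $s\ge t/4$ and $0\le\log\det\mathcal M(s)\le\Lambda$;*

*(ii) $\int\chi\,(w/s)^2\ge\|w\|_s^2/16$ for all $w\in\mathcal P_K$.*

**Proof.** Each $v_0\in\bar V$ lies in a set $B(v_0)$ of measure at least $8\cdot4^{-q}$ on which every $w\in\mathcal P_K$ with $\|w\|_\infty\le4$ varies by at most $t/16$. Indeed, by (2.1) we can take $\{*\}$ or a cube in $V$ of side $t/(128mK^2)$.

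(i) If $s(v_0)<t/4$, then $s<t/2$ on $B(v_0)$ and $A(s)>8$, a contradiction. Hence $I\preceq\mathcal M(s)\preceq(16/t)^{2q}I$. The determinant bounds follow because $\log(16/t)\le2q$.

(ii) Let $\xi=w/s$, normalized so that $\|\xi\|_\infty=|\xi(v_0)|=1$. Then $\|w\|_\infty\le4$, and on $B(v_0)$ we have $|w|\ge\frac34s(v_0)$ and $s\le\frac54s(v_0)$. Thus $|\xi|\ge1/2$ there, and $\int\xi^{2q}\ge16^{-q}$.

Since $w^q\in\mathcal P_{qK}$, we can write $w^q=a^T\phi$. The inequality $(a^T\phi)^2\le(a^T\mathcal Ma)(\phi^T\mathcal M^{-1}\phi)$ gives $\chi\ge\xi^{2q}/\int\xi^{2q}$. By Jensen's inequality,

$$\int\chi\xi^2\ge\frac{\int\xi^{2q+2}}{\int\xi^{2q}}\ge\Big(\int\xi^{2q}\Big)^{1/q}\ge\frac1{16}.\qquad∎$$

From now on, $a\lesssim b$ means $a\le\Lambda^Cb$ for an absolute constant $C$, and $\mathcal O(b)$ denotes a quantity of norm $\lesssim b$. This notation absorbs numerical constants and fixed powers of $q$, $N$ and $D$. It never hides a dependence on $n$. For $s\in\mathcal G$, (2.1) and Proposition 2.1 give

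$$\|w\|/4\le\|w\|_s\lesssim\|w\|/t.\tag{2.3}$$

Let $Q=Q(s)=\nabla^2h(s)$. The next proof shows that $Q$ is positive definite for every positive $s$. Put

$$W=Q(I+Q)^{-1},\qquad Y=Q^{1/2}(I+Q)^{-1},\qquad\Theta[w]=Q^{-1/2}\,\nabla^3h(s)[w]\,Q^{-1/2}.$$

Thus $\|W\|\le1$, $\|Y\|\le1/2$ and $W=YQ^{1/2}$.

**Proposition 2.2** *Let $s\in\mathcal G$ and $w\in\mathcal P_K$, and set*
$$y=\frac{2qt}{s}\Big((t/s)^{2q}+\frac\chi\Lambda\Big).$$

*(i) We have $\nabla h(s)^Tw=-\int yw$, $\ \int ys\le18qt$, and $\int yw^2/s\ge t\|w\|_s^2/(8\Lambda)$. If $A(s)\ge1$, then $\int y\ge2q$.*

*(ii) We have $t\|w\|_s^2\lesssim w^TQw\lesssim t\|w\|_s^2$, $\ \|Y^{-1}\|\lesssim t^{-1/2}$, and $\|\Theta[w]\|\lesssim\|w\|_s$.*

*(iii) There is an absolute constant $C$ such that $\|w\|_s\le\Lambda^{-C}$ implies*
$$h(s+w)=h(s)+\nabla h(s)^Tw+\mathcal O(t\|w\|_s^2),\qquad W(s+w)=W+Y\Theta[w]Y+\mathcal O(\|w\|_s^2).$$

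**Proof.** (i) The first formula follows by differentiation. Next, $\int ys=2qt(A(s)+D/\Lambda)\le18qt$. The third assertion follows from Proposition 2.1(ii). Finally, $\int y\ge2q\int(t/s)^{2q+1}\ge2qA(s)^{1+1/(2q)}$.

(ii) For a bounded function $\xi$, possibly complex, let

$$T_\xi=\mathcal M^{-1/2}\Big(\int\xi\,(4/s)^{2q}\phi\phi^T\Big)\mathcal M^{-1/2}.$$

This is the compression of multiplication by $\xi$ to a subspace of $L^2((4/s)^{2q}\omega)$. Hence $\|T_\xi\|\le\|\xi\|_\infty$ and $\mathrm{tr}\,T_\xi=\int\chi\xi$, and for real $\xi$ we have $T_\xi^2\preceq T_{\xi^2}$. With $\xi=w/s$, the second derivative of $\log\det\mathcal M$ in the direction $w$ is

$$2q(2q+1)\,\mathrm{tr}\,T_{\xi^2}-4q^2\,\mathrm{tr}\,T_\xi^2\ \ge\ 2q\int\chi\xi^2.$$

Since $A$ has a positive definite Hessian, so does $h$. Proposition 2.1(ii) gives the lower bound for $w^TQw$.

For complex $w$ with $\|w\|_s\le1/(8q)$, the function $\xi'=(1+w/s)^{-2q}-1$ satisfies $|\xi'|\le1/3$. Therefore

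$$h(s+w)-h(s)=t\int(t/s)^{2q}\xi'+\frac t\Lambda\,\mathrm{tr}\log(I+T_{\xi'})$$

is holomorphic in $w$ and has modulus at most $3t$. Cauchy's estimates give

$$|\nabla^jh(s+w)[w_1,\dots,w_j]|\lesssim t\prod_{i=1}^j\|w_i\|_s\qquad\big(1\le j\le4,\ \|w\|_s\le1/(16q)\big).\tag{2.4}$$

This proves the upper bound for $w^TQw$ and, together with the lower bound, the estimate of $\Theta[w]$. By (2.3), both $\|Q\|$ and $\|Q^{-1}\|$ are $\lesssim1/t$. The remaining estimate follows from $Y^{-1}=Q^{1/2}+Q^{-1/2}$.

(iii) The expansion of $h$ follows from (2.4). So does $Q(s+w)=Q^{1/2}(I+\Theta')Q^{1/2}$ with $\Theta'=\Theta[w]+\mathcal O(\|w\|_s^2)$. Since

$$I-W(s+w)=(I+Q)^{-1/2}\big(I+W^{1/2}\Theta'W^{1/2}\big)^{-1}(I+Q)^{-1/2},$$

the Neumann series gives the expansion of $W$. ∎

## 3 A Lifted Barrier Newton-Type Algorithm

In this section the constraint is polynomial in $v$. Section 4 reduces the general case to this one. Fix $0<\epsilon\le1/n$ and assume:

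**(H)** The function $g(x,\cdot)$ is a polynomial of degree at most $K$ in each variable, and $g(x^0,\cdot)\le-\epsilon$ on $V$. There is a set $\Omega\ni x^0$ that contains the closed unit ball around each $x\in\Omega\cap X$ with $f(x)\le f(x^0)+\epsilon$. On $\Omega$, the functions $f$ and $g(\cdot,v)$, $v\in V$, have values, gradients and Hessians of norm at most 1, and their Hessians are 1-Lipschitz.

The parameters are

$$t=\frac\epsilon{64},\quad\alpha=\Lambda^{-c_0},\quad\theta=\alpha^2,\quad\rho=\frac{\theta t}n,\quad r=\theta\sqrt\rho,\quad\nu=\theta tr,\quad\kappa=\frac\nu{\theta^2}.$$

Here $c_0$ is a sufficiently large absolute constant. The exponents hidden in $\lesssim$ and $\mathcal O$ below do not depend on $c_0$, and there are finitely many of them. We fix $c_0$ after all of them, so that each quantity shown to be $\lesssim\alpha$ is as small as the argument requires. The following relations will be used repeatedly:

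$$r^3\le\nu=n\rho r\le\theta^2t,\qquad r\le\theta\sqrt t,\qquad\kappa r/\rho=\theta t,\qquad\kappa/\rho=\sqrt{nt/\theta}\le1/\alpha.\tag{3.1}$$

For a target value $\tau$, define the slack $b(x)\in\mathcal P_K$ by

$$b(x)(v)=-g(x,v)\quad(v\in V),\qquad b(x)(*)=\tau-f(x).$$

Let $J=b'(x)\in R^{N\times n}$, so that $\|J\|\le1$. For a symmetric $n\times n$ matrix $B$ put $b''(x)[B]=\sum_{i,j}B_{ij}\partial_i\partial_jb(x)$. Then $\|b''(x)[B]\|_\infty\le n\|B\|$.

The lifted variable is a symmetric matrix $S$ of order $n+N$ with $\|S\|<\rho$. Its upper left $n\times n$ block is $S_{11}$ and its lower left $N\times n$ block is $S_{21}$. The lifted slack and the merit function are

$$s=b(x)+b''(x)[S_{11}],$$

$$\Phi(x,S,\tau)=h(s)+2\langle W(s)J,S_{21}\rangle-\kappa\log\det(I-S^2/\rho^2).\tag{3.2}$$

The middle term makes the derivative of the first two terms with respect to $S$ a matrix of KKT type. This will allow the final Newton step to remain feasible.

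Put $P_\pm=(\rho I\mp S)^{-1}$ and $P=P_++P_-$. Then

$$P=2\rho(\rho^2I-S^2)^{-1}\succeq(2/\rho)I,\qquad P_+-P_-=PS/\rho.\tag{3.3}$$

A step is a pair $\sigma=(\zeta,E)$, where $\zeta=(\zeta_1,\zeta_2)\in R^n\times R^N$ and $E$ is symmetric of order $n+N$. It acts by

$$x^+=x+\zeta_1,\qquad S^+=S+E-\tfrac12\zeta\zeta^T.\tag{3.4}$$

Write $\eta=J\zeta_1+b''(x)[E_{11}]$, and define $\pi\in R^N$ by

$$\pi^Tw=\nabla h(s)^Tw+2\langle Y\Theta[w]YJ,S_{21}\rangle.$$

The direction is determined by the linear form

$$\mathcal L(\sigma)=\pi^T\eta+2\langle WJ,E_{21}\rangle+\kappa\langle P_+-P_-,E\rangle$$

and the positive definite quadratic form

$$\mathcal N(\sigma)=\eta^TQ\eta+\|Y\zeta_2\|^2+\frac1t\|YE_{21}J^TY\|_F^2+\kappa\,\zeta^TP\zeta+\kappa\sum_\pm\|P_\pm^{1/2}EP_\pm^{1/2}\|_F^2.$$

**Algorithm 3.1**

**Step 0.** (Initialization) Set $x=x^0$, $S=0$ and $\tau=f(x^0)+t$.

**Step 1.** (Target Update) If $\Phi(x,S,\tau)\le4t$, replace $\tau$ by $\tau-\theta t$ and repeat Step 1.

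**Step 2.** (Search Direction) Compute the minimizer $\hat\sigma=(\hat\zeta,\hat E)$ of $\mathcal L+\frac12\mathcal N$ by solving a linear system. Let $\hat\eta$ be the corresponding $\eta$. If $\mathcal N(\hat\sigma)\le\nu/\alpha^2$, go to Step 4.

**Step 3.** (Descent) Apply (3.4) with $\sigma=\sqrt{\nu/\mathcal N(\hat\sigma)}\;\hat\sigma$, and go to Step 1.

**Step 4.** (Final Newton Step) Let $U=\mathrm{sign}(S)$, with the convention $\mathrm{sign}(0)=1$. Set

$$\bar\pi=\pi+Q\hat\eta,\qquad\Gamma=\frac1{2t}Y\hat E_{21}J^TY,\qquad\bar W=W+Y\Gamma Y,\qquad H=\nabla^2(\bar\pi^Tb)(x),$$

$$M=\begin{pmatrix}H&J^T\bar W^T\\ \bar WJ&0\end{pmatrix},\qquad M_0=M-\kappa P(U-S/\rho).$$

Solve $M_0d=\kappa P\hat\zeta$ for $d=(d_1,d_2)$, and put $\pi^+=\bar\pi+\bar W^Td_2$. With $y$ as in Proposition 2.2, find $\bar w\in\mathcal P_K$ from

$$\int\frac ys\,\bar ww=(\nabla h(s)-\pi^+)^Tw\qquad\forall w\in\mathcal P_K.\tag{3.5}$$

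Return $\bar x=x+d_1$ and the probability measure $\mu$ proportional to $y(1+\bar w/s)\,\omega$.

**Remark.** An iteration is one target update or one execution of Step 2. The linear system in Step 2 has $(n+N)(n+N+3)/2$ unknowns. Its coefficients are formed from the values and first two derivatives of $b$ at $x$, integrals over $V$, and the inverses of $\mathcal M(s)$, $I+Q$ and $\rho I\pm S$. Square roots of matrices cancel from $\mathcal L$ and $\mathcal N$. Step 4 is executed once. No lower level maximization is performed.

Call $(x,S,\tau)$ **admissible** if $x\in\Omega$, $\|S\|<\rho$, $\tau\le f(x^0)+t$, $s>0$ and $\Phi\le5t$.

**Lemma 3.1** *At an admissible triple, $s\in\mathcal G$ and $b(x)>0$. In particular, $x$ is strictly feasible, $f(x)<\tau$, and the unit ball around $x$ lies in $\Omega$.*

**Proof.** We have $b(x)\le3$ and $\|s-b(x)\|_\infty\le n\rho=\theta t$, so $s\le4$. Hence $\log\det\mathcal M(s)\ge0$. The last term of (3.2) is nonnegative, and the middle term has modulus at most $2N\rho\le t$. It follows that $A(s)\le6$. By Proposition 2.1, $b(x)\ge t/4-\theta t>0$. ∎

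The next estimate is the reason for the lifting: the whole error is of the order of the cubic Taylor remainder.

**Proposition 3.1** *Let $(x,S,\tau)$ be admissible and $\mathcal N(\sigma)\le\nu$. Then $x^+\in\Omega$, $\|S^+\|<\rho$, the new lifted slack $s^+$ is positive, and*
$$\Phi(x^+,S^+,\tau)\le\Phi(x,S,\tau)+\mathcal L(\sigma)+\mathcal O(\nu).$$

**Proof.** From $\mathcal N(\sigma)\le\nu=\kappa\theta^2$, (3.3) and Proposition 2.2(ii), we obtain

$$\zeta^TP\zeta\le\theta^2,\quad\|\zeta\|\le r,\quad\|P_\pm^{1/2}EP_\pm^{1/2}\|_F\le\theta,\quad\|E\|\le2\theta\rho,\quad\|\eta\|_s\lesssim\sqrt{\nu/t}\le\theta.\tag{3.6}$$

In particular $x^+\in\Omega$. We estimate the three terms of (3.2) separately.

*The matrix barrier.* The matrices $B_\pm=\pm P_\pm^{1/2}(S^+-S)P_\pm^{1/2}$ have Frobenius norm at most $2\theta\le1/2$. Hence $\|S^+\|<\rho$. The last term of (3.2) changes by

$$-\kappa\sum_\pm\log\det(I-B_\pm)\le\kappa\sum_\pm\big(\mathrm{tr}B_\pm+\|B_\pm\|_F^2\big)\le\kappa\langle P_+-P_-,E\rangle+9\nu.$$

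*The aggregated barrier.* In the maximum norm, $b(x^+)$ differs from $b(x)+J\zeta_1+\frac12b''(x)[\zeta_1\zeta_1^T]$ by at most $r^3/6$. Also, $b''(x^+)[S_{11}^+]$ differs from $b''(x)[S^+_{11}]$ by at most $n\rho r$. When we add these expressions, the terms in $\zeta_1\zeta_1^T$ cancel by (3.4). Thus

$$\|s^+-s-\eta\|_\infty\le2\nu,\qquad\|s^+-s-\eta\|_s\le8\nu/t,\qquad\|s^+-s\|_s^2\lesssim\nu/t\le\theta^2.$$

So $s^+>0$, and Proposition 2.2 yields

$$h(s^+)=h(s)+\nabla h(s)^T\eta+\mathcal O(\nu),\qquad W(s^+)=W+Y\Theta[\eta]Y+\mathcal O(\nu/t).$$

*The middle term.* Replacing $b'(x^+)$ by $J$ changes its new value by at most $2N\rho r\lesssim\nu$. Dropping the remainder in $W(s^+)$ changes it by $\mathcal O(\rho\nu/t)=\mathcal O(\nu)$. Since $S_{21}^+=S_{21}+E_{21}-\frac12\zeta_2\zeta_1^T$, the increment of the middle term is

$$2\langle Y\Theta[\eta]YJ,S_{21}\rangle+2\langle WJ,E_{21}\rangle+e_1-e_2-e_3+\mathcal O(\nu),$$

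where

$$e_1=2\langle\Theta[\eta],YE_{21}J^TY\rangle,\qquad e_2=\zeta_2^TWJ\zeta_1,\qquad e_3=(Y\zeta_2)^T\Theta[\eta]YJ\zeta_1.$$

We have $\|\Theta[\eta]\|_F\lesssim\sqrt{\nu/t}$. The definition of $\mathcal N$ and (3.1) give

$$|e_1|\lesssim\sqrt{\nu/t}\,\sqrt{t\nu}=\nu,\qquad|e_3|\lesssim\sqrt\nu\,\sqrt{\nu/t}\;r\le\nu.$$

Finally, $J\zeta_1=\eta-b''(x)[E_{11}]$ and $W=YQ^{1/2}$, so

$$|e_2|\le\|Y\zeta_2\|\,\|Q^{1/2}\eta\|+rn\|E\|\le2\nu.$$

The linear terms in the three estimates add up to $\mathcal L(\sigma)$. ∎

**Theorem 3.1** *Under (H), every triple generated by Algorithm 3.1 is admissible. Step 4 is reached after at most $12\,\alpha^{-7}\sqrt n\,t^{-3/2}$ iterations.*

**Proof.** Initially $t\le s\le3$, so $A(s)\le1$ and $\Phi\le2t$. The initial triple is therefore admissible.

A target update changes $s$ by a function $w$ with $\|w\|_s\le4\theta$. The slack stays positive. By Proposition 2.2, $\Phi$ increases by $\mathcal O(\theta t)$, hence by at most $t$. Admissibility is preserved.

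In Step 3 we have $\mathcal N(\sigma)=\nu$. Since $\mathcal L(\hat\sigma)=-\mathcal N(\hat\sigma)$,

$$\mathcal L(\sigma)=-\sqrt{\nu\,\mathcal N(\hat\sigma)}<-\nu/\alpha.$$

By Proposition 3.1 and the choice of $c_0$, $\Phi$ decreases by at least $\nu$, and the new triple is admissible.

Lemma 3.1 gives $-1<\tau\le1+t$, so there are at most $3/(\theta t)$ target updates. Step 2 is executed only when $4t<\Phi\le5t$. It can therefore be executed at most $t/\nu+1$ times without an intervening target update. The total number of iterations is at most

$$\Big(\frac3{\theta t}+1\Big)\Big(\frac t\nu+2\Big)\le\frac{12}{\theta\nu}=12\,\alpha^{-7}\sqrt n\,t^{-3/2}.\qquad∎$$

## 4 Convergence Analysis

We begin by showing that the stopping test yields an approximate Fritz John pair of the SIP problem itself.

**Proposition 4.1** *Under (H), Step 4 is well defined. It returns an $\epsilon$-Fritz John pair $(\bar x,\mu)$ with $\bar x\in\Omega$, $b(\bar x)>0$ and $\mu(*)>0$.*

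**Proof.** The stopping test says that $\mathcal N(\alpha\hat\sigma)\le\nu$. By (3.1) and (3.6),

$$\|P^{1/2}\hat\zeta\|,\ \ \|P_\pm^{1/2}\hat EP_\pm^{1/2}\|,\ \ \|\Gamma\|\le\alpha,\qquad\|Q^{1/2}\hat\eta\|,\ \ \|Y\hat\zeta_2\|\le\alpha\sqrt t.\tag{4.1}$$

Setting the derivatives of $\mathcal L+\frac12\mathcal N$ with respect to $\zeta$ and $E$ equal to zero gives

$$\begin{pmatrix}J^T\bar\pi\\Y^2\hat\zeta_2\end{pmatrix}=-\kappa P\hat\zeta,\qquad M=-\kappa\big(P_+-P_-+P_+\hat EP_++P_-\hat EP_-\big).\tag{4.2}$$

*(a) The Newton step.* Since $P_\pm\preceq P$, (4.1) shows that $P_+\hat EP_++P_-\hat EP_-=P^{1/2}RP^{1/2}$ with $\|R\|\le2\alpha\le1/2$. The matrices $S$, $P$ and $U$ commute. By (3.3) and (4.2),

$$M_0=-\kappa P^{1/2}(U+R)P^{1/2}.\tag{4.3}$$

As $U$ is orthogonal, $M_0$ is nonsingular and $\|P^{1/2}d\|\le2\|P^{1/2}\hat\zeta\|\le2\alpha$. Consequently,

$$\|d\|\le2\alpha\sqrt\rho=2r/\alpha\le2\alpha\sqrt t.\tag{4.4}$$

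If $\beta$ is an eigenvalue of $S/\rho$, the corresponding eigenvalue of $P(U-S/\rho)$ has modulus $2/(\rho(1+|\beta|))$. Hence $\|M-M_0\|\le2\kappa/\rho$. By (3.1) and (4.4), $\|(M-M_0)d\|\le4\alpha t$. Combining this with the first equation of (4.2), we get

$$\|J^T\pi^++Hd_1\|\le4\alpha t,\qquad\|\bar WJd_1+Y^2\hat\zeta_2\|\le4\alpha t.\tag{4.5}$$

*(b) Feasibility.* We have $\|\bar W\|\le2$ and

$$\bar W=Y\big(I+\Gamma(I+Q)^{-1}\big)Q^{1/2}.\tag{4.6}$$

The second inequality of (4.5) and Proposition 2.2(ii) give

$$\|Q^{1/2}Jd_1\|\le2\big(\|Y\hat\zeta_2\|+4\alpha t\|Y^{-1}\|\big)\lesssim\alpha\sqrt t.$$

Thus $\|Jd_1\|_s\lesssim\alpha$. By (4.4), $\bar x\in\Omega$ and

$$\|b(\bar x)-s-Jd_1\|_\infty\le n\rho+\tfrac12\|d_1\|^2\le3\theta t.$$

It follows that $\|b(\bar x)-s\|_s\lesssim\alpha$, and so

$$s/2\le b(\bar x)\le2s.\tag{4.7}$$

*(c) The multiplier.* For $w\in\mathcal P_K$,

$$(\pi^+-\nabla h(s))^Tw=2\langle Y\Theta[w]YJ,S_{21}\rangle+\hat\eta^TQw+d_2^T\bar Ww.$$

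Each term on the right is $\mathcal O(\alpha t\|w\|_s)$. For the first, use $\|S_{21}\|\le\theta t$. For the other two, use (4.1), (4.4) and the bound $\|\bar Ww\|\le\|Q^{1/2}w\|\lesssim\sqrt t\,\|w\|_s$, which follows from (4.6). With Proposition 2.2(i) and (2.3), these estimates also give $\|\bar\pi\|,\|\pi^+\|\lesssim1$.

By Proposition 2.2(i), the system (3.5) is positive definite. Taking $w=\bar w$ in it gives $\|\bar w\|_s\lesssim\alpha$. Therefore $\bar y=y(1+\bar w/s)$ satisfies

$$y/2\le\bar y\le3y/2,\qquad\int\bar yw=-(\pi^+)^Tw\quad\forall w\in\mathcal P_K.\tag{4.8}$$

By Taylor's theorem, (4.4) and (4.5),

$$\|b'(\bar x)^T\pi^+\|\le4\alpha t+\|\bar W^Td_2\|\,\|d_1\|+\tfrac12\|\pi^+\|\,\|d_1\|^2\lesssim\alpha t.\tag{4.9}$$

*(d) Normalization.* Test (4.3) on a unit eigenvector of $S$ belonging to the largest eigenvalue of $P$. This gives $\kappa\|P\|\le2\|M_0\|$. Moreover, by (3.1),

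$$\|M_0\|\le\|\bar\pi\|+2+2\kappa/\rho\lesssim1/\alpha.$$

The last term of (3.2) is therefore

$$\kappa\log\det(\rho P/2)\le\tfrac12(n+N)\rho\,\kappa\|P\|\lesssim\theta t/\alpha=\alpha t,$$

which is at most $t$. The middle term of (3.2) and the determinant term of $h$ are also at most $t$ each. Since $\Phi>4t$, we conclude that $A(s)>1$. Proposition 2.2(i) and (4.8) now give $\int\bar y\ge q$.

By (4.8), the vector in (1.3) equals $b'(\bar x)^T\pi^+/\int\bar y$. By (4.9), its norm is at most $t$. Finally, (4.7) and (4.8) give

$$\int_V|g(\bar x,v)|\,d\mu\le\frac3q\int ys\le54t\le\epsilon.\qquad∎$$

We return to a general problem satisfying (A). Let $\Omega$ be the compact set of points within distance 1 of $X_0$. Multiply $f$ and $g$ by a positive constant so that, on $\Omega$, the bounds and Lipschitz constants listed in (H) are at most $3^{-m}/2$. This rescales $\delta_0$ and the tolerance by the same constant.

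For $0<\epsilon\le\min\{\delta_0,1/n\}$, choose an even $K$ such that

$$|g-\Pi_Kg|\le\epsilon/4,\qquad\|\nabla_xg-\Pi_K\nabla_xg\|\le\epsilon/4\qquad\text{on }\Omega\times V,\tag{4.10}$$

where $\Pi_K$ acts on the variable $v$.

**Theorem 4.1** *Assume (A), with the scaling and the choice of $\epsilon$ and $K$ just described. Apply Algorithm 3.1 to $f$ and $\hat g=\Pi_Kg+\epsilon/4$ with tolerance $\epsilon/2$. Then all iterates and the output lie in $X_0$ and are strictly feasible for (1.1). The algorithm returns an $\epsilon$-Fritz John pair of (1.1) after at most*
$$\sqrt n\,\Lambda^C\epsilon^{-3/2}$$
*iterations, where $C$ is an absolute constant and $\Lambda$ is given by (2.2) with $t=\epsilon/128$. In particular:*

*(i) If $g(x,\cdot)$ and $\nabla_xg(x,\cdot)$ are bounded in $C^k(V)$ uniformly for $x\in\Omega$, one can take $K=O(\epsilon^{-1/k})$. The bound is then*
$$O\big(\sqrt n\,\epsilon^{-3/2-Cm/k}\log^{C(m+2)}(1/\epsilon)\big).$$
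*The hypothesis always holds for $k=1$. If $g$ is $C^\infty$, the bound is $\epsilon^{-3/2-o(1)}$.*

*(ii) If these functions extend holomorphically to a fixed complex neighborhood of $V$, with a bound uniform for $x\in\Omega$, one can take $K=O(\log(1/\epsilon))$. The bound is then*
$$O\big(\sqrt n\,\epsilon^{-3/2}\log^{2C(m+1)}(1/\epsilon)\big),$$
*and the linear systems have $O\big((n+\log^m(1/\epsilon))^2\big)$ unknowns. This case includes every real analytic $g$.*

*The constants in $O(\cdot)$ depend only on $m$ and the stated smoothness bounds in $v$.*

**Proof.** The operator $\Pi_K$ commutes with differentiation in $x$ and has norm at most $3^m$. Hence $f$ and $\hat g$ satisfy the bounds in (H). On $\Omega\times V$ we have $g\le\hat g\le g+\epsilon/2$, so $\hat g(x^0,\cdot)\le-\epsilon/2$. If $x\in\Omega$ is feasible for $\hat g$ and $f(x)\le f(x^0)+\epsilon/2$, then $x\in X_0$, and its unit ball lies in $\Omega$. Thus (H) holds for $\hat g$ with tolerance $\epsilon/2$.

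Lemma 3.1, Theorem 3.1 and Proposition 4.1 give the feasibility assertions, the iteration bound, and an $(\epsilon/2)$-Fritz John pair for $\hat g$. By (4.10), replacing $\hat g$ by $g$ changes each quantity in (1.3) by at most $\epsilon/2$.

The choices of $K$ follow from Lemma 2.2, applied to $g(x,\cdot)$ and to $a^T\nabla_xg(x,\cdot)$ for unit vectors $a$. In both cases $q=O(\log(1/\epsilon))$ and $\Lambda=O(q^{m+2}K^m)$, which gives the stated orders. The assertions about $C^\infty$ and real analytic $g$ follow from the compactness of $\Omega\times V$. ∎

Theorem 4.1 uses no constraint qualification. Under EMFCQ we can divide by $\mu(*)$.

**Proposition 4.2** *Assume (A) and EMFCQ at every point of $X_0$. There is $\gamma>0$ such that every $\epsilon$-Fritz John pair with $x\in X_0$ and $\epsilon\le\gamma$ has $\mu(*)\ge\gamma$. Hence $\lambda=\mu|_V/\mu(*)$ satisfies*
$$\lambda(V)\le\frac1\gamma,\qquad\Big\|\nabla f(x)+\int_V\nabla_xg(x,v)\,d\lambda\Big\|\le\frac\epsilon\gamma,\qquad\int_V|g(x,v)|\,d\lambda\le\frac\epsilon\gamma.$$

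**Proof.** Otherwise there are such pairs $(x^i,\mu^i)$ with $\epsilon_i\to0$ and $\mu^i(*)\to0$. Along a subsequence, $x^i\to x\in X_0$ and $\mu^i$ converges weakly to a probability measure $\mu$ on $V$. By (1.3), $\mu$ is supported on $V(x)$ and $\int_V\nabla_xg(x,v)\,d\mu=0$. This contradicts EMFCQ. ∎

We now turn to local convergence. The multiplier returned by Algorithm 3.1 has a density on $V$, and its clusters indicate the attainers.

**Algorithm 4.1** For $i=1,2,\dots$, perform the following steps.

**Step 1.** (Global Phase) Use Theorem 4.1 with $\epsilon_i=2^{-i}\min\{\delta_0,1/n\}$ to compute $(\bar x^i,\mu^i)$. Put $\lambda^i=\mu^i|_V/\mu^i(*)$. Then perform Steps 2 and 3 for $l=1,\dots,i$.

**Step 2.** (Attainers) Divide $V$ into closed cubes of side $2^{-l}$, and retain those of $\lambda^i$-measure at least $2^{-l}$. Let $p$ be the number of connected components of their union. If $p>n$, pass to the next $l$. Otherwise form $z^0$ from $\bar x^i$, the measures of the components, and one point of each component.

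**Step 3.** (Newton Run) For $j=1,2,\dots$, compute
$$z^j=z^{j-1}-B_j^{-1}F_p(z^{j-1}),\qquad B_j\in\partial_BF_p(z^{j-1}).$$
End the run if $B_j$ is singular or one of the following conditions fails:

$$u^j\ge0,\qquad\|z^j-z^{j-1}\|\le2^{-2^j},\qquad\|F_p(z^j)\|+G(x^j)\le2^{-2^j}.\tag{4.11}$$

Call a KKT pair $(x^*,\lambda^*)$ **regular** if $\lambda^*$ consists of finitely many atoms $v^{1*},\dots,v^{p*}$ with weights $u_a^*>0$, and $F_p$ is BD-regular at the corresponding zero $z^*$. The existence of a regular accumulation point is the analogue of hypothesis (A1) in [18]. Regularity implies $p\le n$, because the columns corresponding to $u$ must be independent.

**Theorem 4.2** *Assume (A) and EMFCQ on $X_0$. Exactly one of the following holds for Algorithm 4.1.*

*(i) A Newton run is infinite. It converges to a solution $z^*$ of (1.2), with $\|z^j-z^*\|\le2^{-2^j}$. The convergence is Q-quadratic if $F_p$ is BD-regular at $z^*$.*

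*(ii) All runs are finite. The sequence $(\bar x^i,\lambda^i)$ is bounded, each of its accumulation points (in the weak topology for the measures) is a KKT pair, and none of these pairs is regular.*

**Proof.** Suppose that a run is infinite. By (4.11), it is a Cauchy sequence with the stated error bound, and its limit solves (1.2). Lemma 2.1 gives the Q-quadratic rate.

Now suppose that all runs are finite. Proposition 4.2 gives boundedness and shows that accumulation points are KKT pairs. Assume, for a contradiction, that a subsequence converges to a regular pair, with corresponding zero $z^*$.

Enlarge $L_*$ in Lemma 2.1 so that $\|F_p(z)\|+G(x)\le L_*\|z-z^*\|$ near $z^*$. Choose a closed ball $Z$ around $z^*$, of radius at most $1/(8L_*)$, on which both estimates hold and $u>0$. A run started in $Z$ stays in $Z$ and satisfies $L_*\|z^j-z^*\|\le8^{-2^j}$. Since $2\cdot8^{-2^{j-1}}\le2^{-2^j}$, it passes every test (4.11).

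It remains to show that some run starts in $Z$. Fix $l$ so large that $2^{m-l}<u_a^*$ for all $a$ and distinct attainers are more than $2^{1-l}$ apart in the maximum norm. Along the subsequence, the measure of each closed cube containing no attainer tends to zero.

At most $2^m$ cubes contain $v^{a*}$. Their union is a neighborhood of $v^{a*}$ in $V$, and its measure tends to $u_a^*$. Eventually at least one of these cubes is retained. They all meet at $v^{a*}$, and they are disjoint from the cubes containing any other attainer.

Thus Step 2 eventually finds exactly $p$ components. After relabeling, its points and weights satisfy

$$\|v^a-v^{a*}\|_\infty\le2^{-l},\qquad|u_a-u_a^*|\le2^{m-l}+o(1)\qquad(i\to\infty).$$

Taking first $l$ and then $i\ge l$ large gives $z^0\in Z$. The resulting run is infinite, a contradiction. ∎

**Remark.** A run takes $O(\log\log(1/\epsilon))$ steps before it either ends or reduces the residual in (4.11) below $\epsilon$. All runs together therefore add only $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$ linear systems before one of the two phases reaches accuracy $\epsilon$. The iterates of a Newton run need not be feasible, but the limit of an infinite run is.

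## 5 Final Remarks

The global theorem of [18] gives stationarity of a merit function in the limit. Under (A), Theorem 4.1 gives a feasible approximate Fritz John point of the SIP problem within an explicit order of iterations, and Proposition 4.2 converts it into an approximate KKT point under EMFCQ. For smooth constraints, the exponent approaches that of the best second-order methods for unconstrained problems. Theorem 4.2 retains fast local convergence without taking $p$ as an input.

These conclusions have a price. Unlike [18], we require Lipschitz second derivatives, a strictly feasible start with a compact level set, and bounds from which the scaling and $K$ can be chosen. Our linear systems are larger. We treat the integrals as exact and do not count the cost of quadrature. The constants have not been optimized, and no numerical experiments are reported.

Theorem 4.1 gives an exponent below 2 only when the smoothness order in $v$ is a sufficiently large multiple of $m$. We do not know whether the exponent $3/2$ is attainable by a method of this kind under Lipschitz dependence on $v$, or whether the factor $\sqrt n$ can be removed. The lower bound in [1] lets the dimension grow with $1/\epsilon$, so we do not claim optimality for fixed $n$.
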